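# Which Information Can Be Made Gaussian? A Dichotomy for Flow-Based Information Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Several estimators of Mutual Information (MI) and Conditional Mutual Information (CMI) transform each variable separately into a Gaussian vector and then apply the Gaussian formula. We determine exactly when this strategy can succeed, allowing arbitrary randomized transformations, any latent dimension, and joint processing of any number $n$ of samples. For every distribution with finite CMI, the strategy is asymptotically exact if and only if the two variables are jointly Gaussian up to sufficient statistics, given the conditioning variable and a discrete common part. For every other distribution, all models of this kind are at Rényi divergence at least $cn$ from the data, and a mixture of $k$ such models recovers at most $\ln k$ nats of this bound. The same method gives a bias linear in the dimension for a single observation with dependent coordinates.

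## 1 Introduction

MI and CMI are unchanged when each variable is re-parametrized separately, and they have closed forms for Gaussian vectors. Duong and Nguyen (2023) combined these facts in the DINE estimator: two conditional normalizing flows Gaussianize $X$ and $Y$ given $Z$, and a log-determinant gives the estimate. Related designs train the flows jointly (Butakov et al. 2024), use a mixture of Gaussian copulas (Chen et al. 2025), or target partial information decomposition (Zhao et al. 2025). All of them depend on a question raised by Painsky and Tishby (2018): can separate transformations move all the information into second moments?

Some obstructions are known for one sample at a time. Gaussian marginals do not imply a Gaussian joint law, so the formula is only a lower bound (Painsky and Tishby 2018; Butakov et al. 2024). Painsky and Tishby limit it through non-linear canonical correlations. Czyż et al. (2023) show that the law of the pointwise MI is invariant, which excludes an exact Gaussian representation of many distributions.

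These are necessary conditions, and they weaken as the dimension grows. For $n$ independent copies and unrestricted latent dimension, the canonical correlation bound grows exponentially in $n$, and the central limit theorem erases the shape of the law of the pointwise MI. Long blocks can in fact remove the obstruction. For a fair bit $X=Y$, the best one-sample value is about $0.26$ nats, yet we will see that blocks recover all $\ln 2$ nats per sample.

The closest work on blocks concerns finite alphabets and other targets: extraction of common randomness (Gács and Körner 1973), isomorphism of correlated sources (Marton 1983), and secure non-interactive simulation (Khorasgani, Maji, and Nguyen 2022). We know of no earlier characterization for the Gaussian target.

**Present work.** We show that blocks bring exactness in only two new situations. They can Gaussianize a discrete variable known to both sides, and they can handle correlations that vary with something known to both sides. Any other departure from Gaussianity costs a fixed number of nats per sample.

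The converse rests on one observation. For two independent outputs of a channel with the same input, log-likelihood ratios add. For a Gaussian channel, the sum of the two outputs is sufficient, however non-linear the encoder is. If both descriptions nearly hold, then the log-likelihood ratio of a typical coordinate is a nearly additive function of Gaussian noise, and so it is nearly Gaussian.

**Contributions.**

- We characterize the distributions whose CMI can be Gaussianized, assuming only that the CMI is finite (Theorem 1).
- For all other distributions we prove an exponential strong converse. It shows that a Gaussian mixture base needs exponentially many components.
- We give smooth densities with arbitrarily large MI of which arbitrarily little can be Gaussianized, at any block length (Proposition 1).
- We prove a lower bound on the bias that is linear in the dimension and allows dependent coordinates (Theorem 2).

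## 2 Background

All variables take values in standard Borel spaces. We write $D$ for relative entropy, $\mathrm{TV}$ for total variation, $\|\cdot\|$ for the $L^2$ norm, and $A-B-C$ for a Markov chain. The symbol $C_0$ denotes a universal constant that may change between occurrences.

### 2.1 Conditional Mutual Information

We assume throughout that $I:=I(X;Y|Z)<\infty$. Then $P_{XY|z}$ has a jointly measurable density $p_z(x,y)$ with respect to $P_{X|z}\otimes P_{Y|z}$, and $I=\mathbb E\ln p_Z(X,Y)$. The function $\ln p_z$ is the pointwise MI. A standard bivariate normal pair with correlation $\rho$ has MI $g(\rho)=-\frac12\ln(1-\rho^2)$.

### 2.2 Standard Inequalities

**(F1)** The Rényi divergence of order $1/2$ satisfies (van Erven and Harremoës 2014)
$$D_{1/2}(P\|Q):=-2\ln\int\sqrt{dP\,dQ}=\min_R\,\big[D(R\|P)+D(R\|Q)\big].$$
In particular, it is at most $D(P\|Q)$. Also, $\mathrm{TV}(P,Q)\ge 1-e^{-D_{1/2}(P\|Q)/2}$.

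**(F2)** Any law $\mu$ can be coupled with $\mathcal N(a,s\mathbf I)$ at mean squared distance at most $2sD(\mu\|\mathcal N(a,s\mathbf I))$ (Talagrand 1996). The same bound therefore holds for $|\mathrm{mean}(\mu)-a|^2$.

**(F3)** Expanding the squares and using the last bound gives
$$D(\mu\|\mathcal N(b,s\mathbf I))\le 2D(\mu\|\mathcal N(a,s\mathbf I))+|a-b|^2/s .$$

**(F4)** For every kernel $Q_{B|C}$, we have $I(A;B|C)\le\mathbb E\,D(P_{B|A,C}\|Q_{B|C})$.

## 3 Gaussianizable Information

### 3.1 The Gaussian Formula on Blocks

Take $n$ independent copies of $(X,Y,Z)$ and two independent uniform seeds $\omega,\omega'$. Put $\mathbf X=(X_1,\dots,X_n,\omega)$, $\mathbf Y=(Y_1,\dots,Y_n,\omega')$ and $\mathbf Z=(Z_1,\dots,Z_n)$. Let $P_n$ be their joint law.

**Definition 1.** (Gaussianizable information). A *Gaussianization* is a pair of measurable maps $U=\tau_X(\mathbf X;\mathbf Z)$ and $V=\tau_Y(\mathbf Y;\mathbf Z)$ into some $\mathbb R^m$, each standard normal given $\mathbf Z$. With $C=\mathbb E[UV^\top]$, its *value* is $-\frac12\ln\det(\mathbf I-CC^\top)$. We denote by $G_n$ the supremum of the values over all Gaussianizations and all $m$.

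DINE-Gaussian with perfectly fitted marginals and unlimited data returns one of the values competing in $G_1$.

**Definition 2.** (Gaussian model). A law $Q$ of $(\mathbf X,\mathbf Y,\mathbf Z)$ is a *Gaussian model* if there are finite-dimensional measurable maps $U=\tau_X(\mathbf X;\mathbf Z)$ and $V=\tau_Y(\mathbf Y;\mathbf Z)$ such that, under $Q$ and given $\mathbf Z$, the pair $(U,V)$ is non-degenerate Gaussian and $\mathbf X-U-V-\mathbf Y$.

This class contains every pair of conditional flows with a jointly Gaussian base. The marginals of $Q$ need not be correct, and the base may depend on $\mathbf Z$. The next identity is the block form of a decomposition in Butakov et al. (2024).

**Lemma 1.** (Bias as a divergence). *Let $(U,V)$ be a Gaussianization. Let $q$ be the density, relative to the standard normal law on $\mathbb R^{2m}$, of a mixture of $k$ non-degenerate Gaussians. Then*
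$$nI-\mathbb E\ln q(U,V)=D(P_n\|Q)$$
*for a mixture $Q$ of $k$ Gaussian models. The value of $(U,V)$ equals $\mathbb E\ln q(U,V)$ for some such $q$ with $k=1$.*

*Proof.* Take $Q=q(U,V)\cdot P_{\mathbf Z}P_{\mathbf X|\mathbf Z}P_{\mathbf Y|\mathbf Z}$. Each component of $q$ gives a Gaussian model, and $dP_n/dQ=\prod_ip_{Z_i}(X_i,Y_i)/q(U,V)$. For the last claim, use the centered Gaussian with the covariance of $(U,V)$. It is non-degenerate because $I<\infty$. ∎

In particular, $G_n\le nI$.

### 3.2 Piecewise Gaussian Pairs

**Definition 3.** (Latent and piecewise Gaussian pairs). A pair $(X,Y)$ is *latent Gaussian* if there are countable, possibly empty, families $\xi=(\xi_j(X))$ and $\eta=(\eta_j(Y))$ such that the $(\xi_j,\eta_j)$ are independent standard bivariate normal pairs and $X-\xi-\eta-Y$.

It is *piecewise Gaussian* if it is latent Gaussian given each value of some discrete variable $K$ that is almost surely both a function of $X$ and a function of $Y$.

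For such a pair, with correlations $\rho_j(K)$,
$$I(X;Y)=H(K)+\mathbb E\sum_jg(\rho_j(K)).\tag{1}$$

## 4 Theoretical Properties

Lemmas 2 to 7 are proved in the Supplementary Material.

### 4.1 Local Gaussianity

The first lemma replaces nearly Gaussian noise by exactly Gaussian noise. The cost depends on neither the dimension nor the size of the signal.

**Lemma 2.** (Noise repair). *Let $A$ take finitely many values, and let $V\in\mathbb R^m$ satisfy $\mathbb E\,D(P_{V|A}\|\mathcal N(F(A),\mathbf I))\le\Delta$. On an extended probability space there is $W=F(A)+\tau N$, with $\tau>0$ constant and $N$ standard normal and independent of $A$, such that*
$$I(A;W|V)+I(A;V|W)\le13\sqrt{\Delta\,(H(A)+\Delta)} .$$

For a complex random variable $\zeta$ with $|\zeta|\in\{0,1\}$, define
$$v(\zeta)=|\mathbb E\zeta|^4\,\Big|\,|\mathbb E\zeta^2|-|\mathbb E\zeta|^4\Big|\in[0,1].$$

**Lemma 3.** (Additivity test). *Let $(N_1,\zeta_1)$ and $(N_2,\zeta_2)$ be independent copies of $(N,\zeta)$, where $N$ is standard normal in $\mathbb R^m$ and $|\zeta|\in\{0,1\}$. Then*
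$$v(\zeta)\le7\,\big\|\zeta_1\zeta_2-\mathbb E[\zeta_1\zeta_2\mid N_1+N_2]\big\| .$$
*Moreover, a real random variable $L$ with $v(e^{\mathrm isL})=0$ for all $s\ge 0$ is Gaussian, possibly constant.*

Let $t\in\mathbb R^r$ have zero sum. For a probability vector $\pi$ on $[r]$, put $\chi_t(\pi)=\prod_b\pi(b)^{\mathrm it_b}$ if all entries are positive, and $\chi_t(\pi)=0$ otherwise. For $0<\theta\le1/r$, let $\mathcal S_\theta$ be the set of probability vectors with no entry in $(0,\theta)$, and put $\Lambda=(1+|t|_1)/\theta^2$.

**Lemma 4.** (Local Gaussianity). *Let $P,Q,R$ be laws of $(A,Y)$ with $A\in[r]^n$. Assume the following.*

- *Under $P$, $A$ is uniform and its posterior is a product $\bigotimes_i\Pi_i(Y)$.*
- *Under $Q$, some function $V$ of $Y$ has law $\mathcal N(F(A),\mathbf I)$ given $A$, and $A-V-Y$.*

*Let $\Delta=D(R\|P)+D(R\|Q)<\infty$, and let $v_i(a)$ be $v(\chi_t(\Pi_i(Y)))$ computed under $R_{Y|A=a}$. Then*
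$$\sum_{i=1}^n\mathbb E_R\,v_i(A)^2\le C_0\Lambda^2\sqrt{\Delta\,(n\ln r+\Delta)}+C_0\sum_{i=1}^nR(\Pi_i\notin\mathcal S_\theta).$$

### 4.2 The Dichotomy

**Definition 4.** (Gaussian likelihood ratios). A pair with density $p$ relative to $P_X\otimes P_Y$ has *Gaussian likelihood ratios from $X$ to $Y$* if the following holds for every $r$ and $P_X^{\otimes r}$-almost every $(x_1,\dots,x_r)$. Under $Y\sim P_{Y|x_1}$, the event that all $p(x_b,Y)$ are positive has probability $0$ or $1$. If the probability is $1$, the vector $\big(\ln p(x_b,Y)-\ln p(x_1,Y)\big)_{b\le r}$ is Gaussian.

**Lemma 5.** (Necessity). *Suppose that the infimum of $D_{1/2}(P_n\|Q)/n$, over all $n$ and all Gaussian models $Q$, is zero. Then almost every $P_{XY|z}$ has Gaussian likelihood ratios in both directions.*

**Lemma 6.** (Structure). *A pair with Gaussian likelihood ratios in both directions is piecewise Gaussian.*

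**Lemma 7.** (Sufficiency). *If almost every $P_{XY|z}$ is piecewise Gaussian, then $G_n/n\to I$.*

These three lemmas give the main result.

**Theorem 1.** (Dichotomy). *Let $I=I(X;Y|Z)<\infty$.*

*(a) If $P_{XY|z}$ is piecewise Gaussian for almost every $z$, then $G_n/n\to I$.*

*(b) Otherwise there is $c>0$, depending only on $P_{XYZ}$, such that for all $n,k\ge1$ and every mixture $Q$ of $k$ Gaussian models,*
$$D_{1/2}(P_n\|Q)\ge cn-\ln k .$$
*In particular, $G_n\le n(I-c)$ for every $n$.*

*Proof.* Part (a) is Lemma 7. For $k=1$, part (b) follows from Lemmas 5 and 6. For $Q=\sum_jw_jQ_j$,
$$\int\sqrt{dP_n\,dQ}\le\sum_j\sqrt{w_j}\int\sqrt{dP_n\,dQ_j}\le\sqrt k\,e^{-cn/2}.$$
The bound on $G_n$ follows from Lemma 1 and (F1). ∎

## 5 Examples

### 5.1 The Two Sides of the Dichotomy

**Positive densities.** If $Z$ is absent and $p>0$, then $K$ must be constant. Hence $G_n/n\to I$, $G_1=I$ and latent Gaussianity are equivalent. Multivariate Student pairs fall under (b), because their log-likelihood ratios are bounded and non-constant, contrary to the conclusion of Lemma 5.

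**Bounded pointwise MI.** A latent Gaussian pair with a non-zero correlation has pointwise MI unbounded above. So a pair on finite alphabets falls under (a) exactly when $X$ and $Y$ are independent given a common part $K$. If $|\ln p_z|$ is bounded, then (a) holds exactly when $I=0$. Thus, for conditionally dependent data with bounded log-densities, no family of Gaussianizing flows makes DINE-Gaussian consistent.

**Where blocks help.** Let $X=Y$ be a fair sign. For $n=1$ we have $C=\mathbb E[UX]\,\mathbb E[VY]^\top$, and each factor has length at most $\sqrt{2/\pi}$, with equality for a half-normal variable multiplied by the sign. So $G_1=g(2/\pi)\approx0.26$, whereas $G_n/n\to\ln2$. Part (a) also covers conditionally Gaussian pairs whose correlations depend arbitrarily on $Z$.

### 5.2 Almost All the Information Can Be Lost

**Proposition 1.** *For every prime $q$, there is a smooth positive density on $\mathbb R^2\times\mathbb R^2$ with $I(X;Y)\ge\ln q-1$ and $G_n/n\le2(\ln q)/q$ for all $n$.*

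*Proof.* Take $a,b,s$ independent and uniform on $\mathbb F_q$, and let $X=(a,b)$ and $Y=(s,as+b)$. Then $I(X;Y)=\ln q$ and $H(Y)=2\ln q$. For distinct fixed $s$, the variables $as+b$ are pairwise independent, so $\mathrm{Var}\,\mathbb E[f(Y)|X]\le\mathrm{Var}f(Y)/q$ for every $f$. The same holds for blocks, since maximal correlation tensorizes (Witsenhausen 1975).

Given a Gaussianization, let $B=\mathrm{Cov}(\mathbb E[V|Y_1,\dots,Y_n])$. Then $C^\top C\preceq B/q$. By convexity and the maximum entropy property of the Gaussian,
$$-\tfrac12\ln\det(\mathbf I-C^\top C)\le-\tfrac1{2q}\ln\det(\mathbf I-B)\le\tfrac1qI(V;Y_1,\dots,Y_n)\le\tfrac{2n\ln q}{q}.$$
Finally, read the labels as integers and add small independent Gaussian noise. This changes the MI by less than $1$. It cannot increase $G_n$, because the seeds can generate the noise. ∎

## 6 Application in High-Dimensional Estimation

### 6.1 Context

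A block can also be read as one high-dimensional observation with $n$ independent latent coordinates, hidden by an arbitrary invertible map on each side. In case (b), Theorem 1 and Lemma 1 show that a mixture of $k$ Gaussian copulas, as used by Chen et al. (2025), underestimates the information by at least $cn-\ln k$, even with perfect marginals and unlimited data. For the Gaussian formula we can also drop the independence of the coordinates.

### 6.2 Dependent Coordinates

Consider a single observation $X=(X_0,X_1,\dots,X_d)$, where $X_1,\dots,X_d$ are conditionally independent given $(X_0,Z)$ and also given $(X_0,Y,Z)$. For a Markov random field observed through sitewise noise, one can take $X_1,\dots,X_d$ to be non-adjacent sites and $X_0$ to be the rest.

Let $X^{(i)}$ be $X$ with $X_i$ redrawn independently from $P_{X_i|X_0,Z}$. Put
$$L_i=\ln p_Z(X^{(i)},Y)-\ln p_Z(X,Y),\qquad \nu(s)=\frac1d\sum_{i=1}^d\mathbb E\Big[v\big(e^{\mathrm isL_i}\,\big|\,X,X^{(i)},Z\big)^2\Big],$$
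where $v$ is computed under the indicated conditional law.

**Theorem 2.** (Linear bias). *Suppose $|L_i|\le M$ almost surely for all $i$. Then for every $s\ge0$,*
$$I-G_1\ge\frac{d\,\nu(s)^2}{C_0(1+s)^4e^{8M}} .$$
*If also $I(X;Y|X_0,Z)\ge\kappa d$ with $\kappa>0$, then $I-G_1\ge c(M,\kappa)\,d$, where $c(M,\kappa)>0$ depends on nothing else.*

The proof is in Section S.7.

For example, let $X$ be an Ising model with bounded degree, couplings and fields. Let $Y$ flip each spin independently with probability $\varepsilon\in(0,\frac12)$, and take $M=\ln\frac{1-\varepsilon}{\varepsilon}$ and $s=\pi/(2M)$. Whenever the redrawn spin differs from the original, $v=(1-2\varepsilon)^4\big(1-(1-2\varepsilon)^4\big)$. The bias is therefore proportional to the number of sites at every fixed positive temperature.

## 7 Conclusion

Separate transformations followed by the Gaussian formula recover the CMI asymptotically if and only if the conditional laws are piecewise Gaussian. For other laws, the linear bias survives richer flows, larger latent spaces, longer blocks and mixtures of subexponential size. These statements concern population values, and the construction in part (a) uses randomized measurable maps. We have not determined the value of $\lim G_n/n$ in case (b).

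## Supplementary Material

The proofs build on several earlier ideas. Transport inequalities were used to compare information quantities by Polyanskiy and Wu (2016). Lemma 3 adapts the sum-and-difference argument of Kac (1939) and Bernstein (1941), which also underlies the doubling method of Geng and Nair (2014) and its stable form in Mahvari and Kramer (2022). The intermediate law $R$ follows the change-of-measure approach to strong converses (Tyagi and Watanabe 2020). Lemma 6 is a coordinate-free relative of the classical description of laws with normal conditionals (Arnold, Castillo, and Sarabia 1999).

### S.1 Proof of Noise Repair (Lemma 2)

If $\Delta=0$, take $W=V$. Otherwise put $h=H(A)+\Delta$ and $\sigma^2=\sqrt{\Delta/h}$. By (F2), there is $V^*$ with conditional law $\mathcal N(F(A),\mathbf I)$ and $\|V-V^*\|^2\le2\Delta$. With fresh standard normal vectors $N',N''$, set
$$W=V^*+\sigma N',\qquad T=V+\sigma N'+\sigma N''.$$
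Then $W$ has the required form, with $\tau^2=1+\sigma^2$.

Given $(A,V,V^*)$, the vector $W$ has law $\mathcal N(V^*,\sigma^2\mathbf I)$. Given also $N'$, the vector $T$ has law $\mathcal N(W+V-V^*,\sigma^2\mathbf I)$. Comparing these with $\mathcal N(V,\sigma^2\mathbf I)$ and $\mathcal N(W,\sigma^2\mathbf I)$ in (F4) gives
$$I(A;W|V)\le\Delta/\sigma^2,\qquad I(A;T|W)\le\Delta/\sigma^2.\tag{2}$$

Next we bound the error of $\hat F=\mathbb E[F(A)|T]$. Let $A'$ be a conditionally independent copy of $A$ given $T$. The chain rule and data processing give
$$\mathbb E\,D\big(P_{T|A,A'}\,\|\,\mathcal N(F(A),(1+2\sigma^2)\mathbf I)\big)\le I(A';T|A)+\Delta\le h .$$
By (F2), $\|\mathbb E[T|A,A']-F(A)\|^2\le2(1+2\sigma^2)h$. By symmetry the same holds for $F(A')$. Therefore
$$\|F(A)-\hat F\|^2=\tfrac12\|F(A)-F(A')\|^2\le4(1+2\sigma^2)h .$$

Put $s=2\sigma^2/(1+2\sigma^2)$. If $V$ were exactly $\mathcal N(F(A),\mathbf I)$, its law given $(A,T)$ would be $\mathcal N((1-s)T+sF(A),s\mathbf I)$. By the chain rule, the true conditional law has expected divergence at most $\Delta$ from this one. Replace $F(A)$ by $\hat F$ using (F3), and apply (F4):
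$$I(A;V|T)\le2\Delta+s\|F(A)-\hat F\|^2\le2\Delta+8\sigma^2h.\tag{3}$$

Finally, $I(A;V)=I(A;T)+I(A;V|T)$ and $I(A;T)\le I(A;W)+I(A;T|W)$. Hence
$$I(A;V|W)=I(A;V)-I(A;W)+I(A;W|V)\le I(A;V|T)+I(A;T|W)+I(A;W|V).$$
By (2) and (3), the sum in the lemma is at most $2\Delta+8\sigma^2h+3\Delta/\sigma^2\le13\sqrt{\Delta h}$. ∎

### S.2 Proof of the Additivity Test (Lemma 3)

The vectors $S=N_1+N_2$ and $T=N_1-N_2$ are independent and identically distributed. Let $f(S)=\mathbb E[\zeta_1\zeta_2|S]$ and $\epsilon=\|\zeta_1\zeta_2-f(S)\|$. With fresh randomness, draw $\zeta_l'$ from the law of $\zeta$ given $N=-N_l$. Then
$$\zeta_1\zeta_2,\quad\zeta_1'\zeta_2',\quad\zeta_1\zeta_2',\quad\zeta_1'\zeta_2$$
are at $L^2$ distance $\epsilon$ from $f(S)$, $f(-S)$, $f(T)$, $f(-T)$, respectively. All these variables have modulus at most $1$.

Put $\beta_l=\zeta_l\zeta_l'$ and $c=|\mathbb E\beta_1|$. The product $\beta_1\beta_2$ is within $2\epsilon$ of $f(S)f(-S)$, and also within $2\epsilon$ of $f(T)f(-T)$. Let $w$ be its variance. After centering, its projections on functions of $S$ and on functions of $T$ are orthogonal, and each has squared norm at least $w-4\epsilon^2$. So $w\le8\epsilon^2$. On the other hand, $\mathbb E|\beta_1|^2=\mathbb E|\beta_1|\ge c$, so $w\ge c^2-c^4$. It follows that
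$$c(1-c)\le3\epsilon .$$

Next, $\mathbb E[(\zeta_1\zeta_2)(\zeta_1\zeta_2')]=\mathbb E\zeta^2\cdot\mathbb E\beta_2$ is within $2\epsilon$ of $\mathbb E[f(S)f(T)]=(\mathbb E\zeta)^4$. With $\alpha=|\mathbb E\zeta|^4$ and $\alpha'=|\mathbb E\zeta^2|$, this gives $|c\alpha'-\alpha|\le2\epsilon$. Thus $\alpha\le c+2\epsilon$ and $|\alpha'-\alpha|\le\min\{1,\,1-c+2\epsilon\}$. Consequently
$$v(\zeta)\le c(1-c)+4\epsilon\le7\epsilon .$$

For the second claim, let $\varphi(s)=|\mathbb Ee^{\mathrm isL}|^2$. This is the characteristic function of $L-L'$, where $L'$ is an independent copy of $L$. By hypothesis, $\varphi(2s)=\varphi(s)^4$ wherever $\varphi(s)\ne0$. Starting near $0$ and doubling, we find that $\varphi$ never vanishes and that $\varphi(s)=\varphi(2^{-k}s)^{4^k}$ for all $k$.

Hence $4^k(1-\varphi(2^{-k}))\le-\ln\varphi(1)$, and Fatou's lemma shows that $L-L'$ has finite variance. Letting $k\to\infty$, the central limit theorem shows that $L-L'$ is Gaussian. By Cramér's decomposition theorem, so is $L$. ∎

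### S.3 Proof of Local Gaussianity (Lemma 4)

All expectations and information quantities are under $R$. Put $B=\sqrt{\Delta(n\ln r+\Delta)}$, so that $\Delta\le B$.

**Step 1: an equivalent Gaussian observation.** The chain rule and (F4) give
$$\mathbb E\,D\big(R_{V|A}\|\mathcal N(F(A),\mathbf I)\big)+I(A;Y|V)\le D(R\|Q)\le\Delta .$$
Construct $W=F(A)+\tau N$ by Lemma 2, conditionally independent of $Y$ given $(A,V)$. Since $V$ is a function of $Y$,
$$I(A;W|Y)\le I(A,Y;W|V)=I(A;W|V),$$
$$I(A;Y|W)\le I(A;V|W)+I(A,W;Y|V)=I(A;V|W)+I(A;Y|V).$$
Therefore $I(A;W|Y)+I(A;Y|W)\le14B$.

**Step 2: two observations.** Given $A$, take independent copies $(Y_l,W_l,N_l)$ for $l=1,2$. Write $\bar Y=(Y_1,Y_2)$ and $\bar W=(W_1,W_2)$. Using product kernels in (F4),
$$I(A;\bar W|\bar Y)+I(A;\bar Y|\bar W)\le28B .$$
The law of $(A,\bar Y)$ has divergence at most $2\Delta$ from the two-copy law built from $P$. Under the latter, the posterior of $A$ is $\bigotimes_i\Pi_i^+$, where $\Pi_i^+$ is the normalized entrywise product of $\Pi_i(Y_1)$ and $\Pi_i(Y_2)$.

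Let $\mu_i$ be the law of $A_i$ given $(A_{<i},\bar Y,\bar W)$, and let $\hat\Pi_i$ be its law given $(A_{<i},\bar W)$. By the chain rule,
$$\sum_i\mathbb E\,D(\mu_i\|\Pi_i^+)\le I(A;\bar W|\bar Y)+2\Delta,\qquad\sum_i\mathbb E\,D(\mu_i\|\hat\Pi_i)=I(A;\bar Y|\bar W).$$
Pinsker's inequality and the triangle inequality now give
$$\sum_i\mathbb E\,\mathrm{TV}(\Pi_i^+,\hat\Pi_i)^2\le30B.\tag{4}$$
The statistic $W_1+W_2=2F(A)+\tau(N_1+N_2)$ is sufficient for $A$ in $\bar W$. So $\hat\Pi_i$ is a function of $(A,N_1+N_2)$.

**Step 3: the test.** Fix $i$ and put $\zeta_l=\chi_t(\Pi_i(Y_l))$. Since $t$ has zero sum, $\zeta_1\zeta_2=\chi_t(\Pi_i^+)$. If both $\Pi_i(Y_l)$ lie in $\mathcal S_\theta$, then $\Pi_i^+\in\mathcal S_{\theta^2}$.

On the closed set $\mathcal S_{\theta^2}$, the function $\chi_t$ is $\Lambda$-Lipschitz for TV. Indeed, the logarithm is $\theta^{-2}$-Lipschitz on $[\theta^2,1]$, and vectors with different supports are at distance at least $\theta^2$.

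Let $\tilde\Pi_i$ be a measurably chosen nearest point to $\hat\Pi_i$ in $\mathcal S_{\theta^2}$. When $\Pi_i^+\in\mathcal S_{\theta^2}$, this at most doubles the distance to $\Pi_i^+$. Hence
$$\mathbb E|\zeta_1\zeta_2-\chi_t(\tilde\Pi_i)|^2\le4\Lambda^2\,\mathbb E\,\mathrm{TV}(\Pi_i^+,\hat\Pi_i)^2+8R(\Pi_i\notin\mathcal S_\theta).$$
Given $A$, the pairs $(N_l,\zeta_l)$ satisfy the hypothesis of Lemma 3, and $\chi_t(\tilde\Pi_i)$ is a function of $N_1+N_2$. So the left side is at least $\mathbb E\,v_i(A)^2/49$. Summing over $i$ and using (4) finishes the proof. ∎

### S.4 Proof of Necessity (Lemma 5)

By (F1), there is a sequence of triples $(n,Q,R)$, with $Q$ a Gaussian model, along which
$$\delta:=\tfrac1n\big[D(R\|P_n)+D(R\|Q)\big]\to0 .$$
Fix $r,t,\theta$, and write $P=P_n$.

**Reduction to finite inputs.** Independently for each $i$, draw $A_i$ uniformly from $[r]$, set $X_i^{A_i}=X_i$, and draw the other candidates $X_i^b$ independently from $P_{X|Z_i}$. Apply this same kernel to $P$, $Q$ and $R$. The divergences do not change. Let $\mathcal E$ consist of $\mathbf Z$, $\omega$ and all the candidates. Given $\mathcal E$, the vector $A$ determines $\mathbf X$.

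Under $P$ and given $\mathcal E$, the vector $A$ is uniform. Its posterior given $\mathbf Y$ is a product, with $\Pi_i(b)\propto p_{Z_i}(X_i^b,Y_i)$. Under $Q$ and given $\mathcal E$, the second hypothesis of Lemma 4 holds after we multiply $V$ by $\mathrm{Cov}_Q(V|U,\mathbf Z)^{-1/2}$, which depends only on $\mathbf Z$.

By the chain rule, the sum of the two conditional divergences given $\mathcal E$ has $R$-average at most $\delta n$. The bound in Lemma 4 is concave in $\Delta$, so
$$\frac1n\sum_i\mathbb E_R(v_i^R)^2\le C_0\Lambda^2\sqrt{\delta(\ln r+\delta)}+\frac{C_0}n\sum_iR(\Pi_i\notin\mathcal S_\theta).\tag{5}$$
Here $v_i^R$ is $v(\chi_t(\Pi_i))$ under $R$, given $(\mathcal E,A)$.

**Return to the true law.** Put $T_i=(Z_i,X_i^1,\dots,X_i^r,A_i)$. Under $P$, the analogue of $v_i^R$ is $\bar v(T_i)$, for a function $\bar v$ that depends on neither $i$ nor $n$.

Under $P$, the pairs $(T_i,Y_i)$ are i.i.d., and the $Y_i$ are independent given $(\mathcal E,A)$. Relative entropy with respect to a product law is superadditive. With Pinsker's inequality, this gives
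$$\frac1n\sum_i\mathrm{TV}(R_{T_iY_i},P_{T_iY_i})\le\sqrt\delta,\qquad\frac1n\sum_i\mathbb E_R\mathrm{TV}(R_{Y_i|\mathcal E,A},P_{Y_i|T_i})\le\sqrt\delta .$$
The functional $v^2$ is bounded and Lipschitz in total variation. Letting $\delta\to0$ in (5) therefore yields
$$\mathbb E_P\,\bar v(T_1)^2\le C_0\,P(\Pi_1\notin\mathcal S_\theta).$$
The right side tends to $0$ as $\theta\to0$, so $\bar v(T_1)=0$ almost surely.

This holds simultaneously for all $r$ and all rational $t$, hence for all $t$ by continuity. Restrict to the event $A_1=1$. For $t=0$, it says that the probability $u$ that all likelihoods are positive satisfies $u^4(u-u^4)=0$. So $u\in\{0,1\}$. If $u=1$, Lemma 3 shows that every linear combination of the log-likelihood ratios is Gaussian.

This proves one direction. Definition 2 is symmetric in $\mathbf X$ and $\mathbf Y$, so the other follows in the same way. ∎

### S.5 Proof of Structure (Lemma 6)

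**The common part.** Let $S_x=\{y:p(x,y)>0\}$. Apply Definition 4 with $r=2$, in both orders. For almost every $(x,x')$, the sets $S_x$ and $S_{x'}$ are then equal or disjoint up to $P_Y$-null sets. For almost every $x$,
$$\int P_{Y|x}(S_{x'})\,P_X(dx')=\int P_X\{x':p(x',y)>0\}\,P_{Y|x}(dy)>0 .$$
Hence the class of all $x'$ with $S_{x'}=S_x$ up to null sets has positive mass.

So countably many classes $\mathcal X_k$ cover almost every $x$, and their supports $\mathcal Y_k$ are essentially disjoint. The class index $K$ is a function of $X$ and a function of $Y$. Conditioning on $K$ preserves the hypothesis and makes the density positive almost everywhere. We may thus assume $p>0$ and prove that the pair is latent Gaussian.

**A bilinear log-density.** By Fubini's theorem, choose $x_0$ that can serve as the first point in Definition 4 for every $r$, with $p(x_0,\cdot)>0$ almost everywhere. Choose $y_0$ in the same way for the other direction. Put $\mu=P_{X|y_0}$, $\lambda=P_{Y|x_0}$ and
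$$L(x,y)=\ln p(x,y)-\ln p(x_0,y)-\ln p(x,y_0).$$
Then $P_{XY}=e^L\,\mu\otimes\lambda$, and $\mu,\lambda$ are equivalent to $P_X,P_Y$.

Let $\Theta(x)=L(x,\cdot)$. For almost every finite tuple of points, these functions are jointly Gaussian under $\lambda$. In particular, $\Theta$ is a random element of the separable space $L^2(\lambda)$. Let $H_Y$ be the closed span of the constants and the support of its law. An i.i.d. sequence of copies of $\Theta$ is almost surely dense in that support, so the elements of $H_Y$ are jointly Gaussian. Define $H_X\subset L^2(\mu)$ symmetrically.

For $h\in L^2(\lambda)$, put $h_M(y)=h(y)\,\mathbf 1\{\|L(\cdot,y)\|_{L^2(\mu)}\le M\}$. The function
$$\langle\Theta(\cdot),h_M\rangle=\int L(\cdot,y)\,h_M(y)\,\lambda(dy)$$
is a Bochner integral of elements of $H_X$, so it lies in $H_X$. As $M\to\infty$, it converges almost everywhere to $\langle\Theta,h\rangle$. For jointly Gaussian variables this implies convergence in $L^2$, so $\langle\Theta,h\rangle\in H_X$.

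Thus $\Theta$ is a Gaussian random element of a separable Hilbert space, and it has a finite second moment. It follows that $L$ lies in the Hilbert tensor product $H_X\otimes H_Y$.

**Diagonalization.** The singular value decomposition of the doubly centered part of $L$ gives
$$L=\text{const}+a_0(x)+b_0(y)+\sum_{j\ge1}\big(a_j\xi_j+b_j\eta_j+s_j\xi_j\eta_j\big).$$
Here $(\xi_j)$ and $(\eta_j)$ are centered orthonormal families in $H_X$ and $H_Y$, and $a_j,b_j,s_j$ are scalars for $j\ge 1$. The functions $a_0\in H_X$ and $b_0\in H_Y$ are centered and orthogonal to these families, hence independent of them.

Absorb $e^{a_0}$ into $\mu$ and $e^{b_0}$ into $\lambda$, and normalize. Under the new product measure, all the $\xi_j$ and $\eta_j$ are still independent standard normals. The density of $P_{XY}$ with respect to it is a function of $(\xi,\eta)$, which proves $X-\xi-\eta-Y$.

For every $J$, this density is the product of its first $J$ factors and an independent remainder. So under $P_{XY}$ the pairs $(\xi_j,\eta_j)$ are independent, with densities proportional to
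$$\exp\big(a_ju+b_jw+s_juw-\tfrac12u^2-\tfrac12w^2\big).$$
Integrability forces $|s_j|<1$, so each pair is bivariate normal. Standardizing the coordinates finishes the proof. ∎

### S.6 Proof of Sufficiency (Lemma 7)

**Measurable choice.** Pad $\xi$ and $\eta$ with private independent normals so that both families are infinite, and change signs so that $\rho_j\ge0$. Represent the structure at $z$ by the joint law of $(X,Y,K,\xi,\eta)$. We need four properties of this law:

- its $(X,Y)$ marginal is $P_{XY|z}$;
- $(K,\xi)-X-Y-(K,\eta)$;
- given $K$, the $(\xi_j,\eta_j)$ are independent standard bivariate normal pairs with $\rho_j\geq 0$;
- identity (1) holds.

These are Borel conditions on $z$ and the law. The Jankov–von Neumann theorem (Kechris 1995, Theorem 18.1) gives a universally measurable selection, which agrees with a Borel one for almost every $z$. Using its seed, each side can then generate $K$ and its own Gaussian family, and
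$$I=H(K|Z)+\mathbb E\sum_jg(\rho_j(Z,K)).$$
We recover the two terms separately.

**The Gaussian term.** Fix $J$. Both sides know the $nJ$ correlations $\rho_j(Z_i,K_i)$ with $i\le n$ and $j\le J$. They list the corresponding coordinates in increasing order of correlation, breaking ties by index. The resulting vectors $U^1,V^1$ are each standard normal given $(\mathbf Z,K_1,\dots,K_n)$. Their cross-covariance is diagonal, and its entries are the expected order statistics $\mathbb E\rho_{(l)}$.

Let $\varrho$ be the quantile function of $\rho_j(Z,K)$ with $j$ uniform on $[J]$. By the law of large numbers and bounded convergence, $\mathbb E\rho_{(\lceil unJ\rceil)}\to\varrho(u)$ for almost every $u\in(0,1)$. By Fatou's lemma, the value per sample satisfies
$$\liminf_n\frac1n\sum_lg(\mathbb E\rho_{(l)})\ge J\int_0^1g(\varrho(u))\,du=\mathbb E\sum_{j\le J}g(\rho_j(Z,K)).\tag{6}$$

**A coupling.** We claim that a discrete variable $A$ with all atoms at most $\alpha\le\frac12$ can be coupled with a standard normal $N\in\mathbb R^2$ so that
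$$\|N-\mathbb E[N|A]\|^2\le C_0\,\alpha\ln(1/\alpha).\tag{7}$$
Let $\bar N$ be the nearest point to $N$ in the square $[-a,a]^2$, where $a^2=2\ln(1/\alpha)$. Then $\|N-\bar N\|^2\le C_0\alpha$. The Hilbert curve $\gamma$ maps $[0,1]$ onto this square, with $|\gamma(s)-\gamma(s')|^2\le C_0a^2|s-s'|$.

Let $S$ be the smallest preimage of $\bar N$, and couple $A$ with $S$ by quantiles. Given $A=k$, the variable $S$ lies in an interval of length $l_k$, and $\sum_kl_k\le1$. Hence $\bar N$ can be predicted from $A$ with mean squared error at most $\sum_k\alpha\,C_0a^2l_k\le C_0a^2\alpha$. This proves (7).

**The common term.** Suppose $H:=H(K|Z)>0$, and fix $0<\epsilon<\min\{H,1\}$. Split the samples into sub-blocks $(K^b,Z^b)$ of length $b$. Let
$$\mathcal T(z^b)=\{k^b:P(k^b|z^b)\le e^{-b(H-\epsilon)}\}.$$
Call a sub-block *good* if $K^b\in\mathcal T(Z^b)$ and $P(\mathcal T(Z^b)|Z^b)\ge\frac12$. For large $b$, the law of large numbers makes its probability exceed $1-\epsilon$. Given $Z^b$ and goodness, the atoms of $K^b$ are at most $\alpha=2e^{-b(H-\epsilon)}$.

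Put $\ell=\lfloor(1-\epsilon)\lfloor n/b\rfloor\rfloor$. For each of the first $\ell$ good sub-blocks, use the coupling (7) for this conditional law of $K^b$. Each side draws its own independent copy of $N$ given $K^b$. If there are fewer than $\ell$ good sub-blocks, both sides output independent standard normal vectors. This last event has vanishing probability as $n\to\infty$.

Given $\mathbf Z$ and the pattern of good sub-blocks, the sub-blocks are independent. So the outputs $U^2,V^2\in\mathbb R^{2\ell}$ are each standard normal given $\mathbf Z$. They are i.i.d. given $(\mathbf Z,K_1,\dots,K_n)$. Their cross-covariance is therefore $\mathbf I-\Sigma$, where $\Sigma$ is the expected conditional covariance. By (7), $\operatorname{tr}\Sigma/\ell\le C_0\alpha\ln(1/\alpha)+o(1)$.

By the arithmetic–geometric mean inequality, the value of $(U^2,V^2)$ is
$$-\tfrac12\ln\det(2\Sigma-\Sigma^2)\ge-\tfrac12\ln\det(2\Sigma)\ge-\ell\ln(\operatorname{tr}\Sigma/\ell).$$
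Divide by $n$, and let $n\to\infty$ and then $b\to\infty$. The limiting value per sample is at least $(1-\epsilon)(H-\epsilon)$.

**Concatenation.** Given $(\mathbf Z,K_1,\dots,K_n)$, the pairs $(U^1,V^1)$ and $(U^2,V^2)$ are independent, and $U^1,V^1$ are each standard normal. So $U=(U^1,U^2)$ and $V=(V^1,V^2)$ form a Gaussianization with block-diagonal cross-covariance, and the two values add. Letting $\epsilon\to0$, and $J\to\infty$ in (6), gives $\liminf G_n/n\ge I$. Lemma 1 gives the matching upper bound. ∎

### S.7 Proof of Linear Bias (Theorem 2)

Fix a Gaussianization of the single observation, with value $I-\delta d$. Lemma 1 gives a Gaussian model $Q$ with $D(P\|Q)=\delta d$.

Repeat the reduction of Section S.4 on the $d$ coordinates, with $r=2$ and $R=P$. Draw the candidates from $P_{X_i|X_0,Z}$, and include $X_0$ in $\mathcal E$. The first conditional independence assumption makes $A$ uniform given $\mathcal E$. The two assumptions together give
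$$p_z(x,y)=p_z^0(x_0,y)\prod_{i=1}^dp_z^i(x_i,x_0,y),\qquad p^i_z=\frac{dP_{X_i|x_0,y,z}}{dP_{X_i|x_0,z}},$$
so the posterior of $A$ is a product.

Take $\theta=1/(1+e^M)$ and $t=(s,-s)$. Then $\Pi_i\in\mathcal S_\theta$ almost surely, and $\chi_t(\Pi_i)=e^{\pm\mathrm isL_i}$, with the sign determined by $A_i$. Averaging Lemma 4 over $\mathcal E$ gives
$$\nu(s)\le C_0(1+s)^2e^{4M}\sqrt\delta\tag{8}$$
when $\delta\le1$. For $\delta>1$, (8) is trivial because $\nu\le1$. This proves the first claim.

For the second claim, let $\mathcal L$ be the set of laws of a variable $L\in[-M,M]$ with $\mathbb Ee^L=1$ and $\mathbb EL\le-\kappa/2$. This set is weakly compact, and it contains no Gaussian law, not even a point mass. By Lemma 3, the continuous functional
$$\int_0^\infty v(e^{\mathrm isL})^2(1+s)^{-4}\,ds$$
is bounded below on $\mathcal L$ by some $c_1(M,\kappa)>0$.

The pair $(X,X^{(i)})$ is exchangeable given $Z$, and $L_i$ is finite almost surely. So the two corresponding laws of $Y$ are equivalent, and $\mathbb E[e^{L_i}|X,X^{(i)},Z]=1$. By Jensen's inequality and the factorization above,
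$$\sum_i\mathbb E[-L_i]\ge\sum_i\mathbb E\ln p_Z^i(X_i,X_0,Y)=I(X;Y|X_0,Z)\ge\kappa d .$$
For a uniformly random $i$, the conditional law of $L_i$ therefore lies in $\mathcal L$ with probability at least $\kappa/(2M)$. Integrating (8) against $(1+s)^{-4}$ gives
$$\frac{\kappa\,c_1(M,\kappa)}{2M}\le C_0e^{4M}\sqrt\delta ,$$
which bounds $\delta$ below in terms of $M$ and $\kappa$ alone. ∎
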